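# Almost Everywhere Convergence of GMRES(m) for a Matrix and Its Transpose

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strikwerda and Stodder showed that if GMRES(m) converges from every initial vector for a real nonsingular matrix $A$, then it does so for $A^T$. We show that "every" cannot be replaced by "almost every". For each $m\ge2$ there is a nonempty open set of real matrices of order $m+1$ for which GMRES(m) converges from almost every initial vector, while for the transpose it fails from almost every initial vector. Doubling the restart length repairs this: almost everywhere convergence of GMRES(m) for $A$ implies convergence of GMRES(2m) for $A^T$ from every initial vector. For each $m\ge2$ and each order $N\ge2m$, a bidiagonal example shows that no restart length below $2m$ suffices.

**Keywords:** GMRES, restarting, stalling, transpose, preconditioning.

**AMS(MOS) classifications:** 65F10

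## 1. Introduction.

The GMRES method of Saad and Schultz [6] solves $Ax=b$ by minimizing the residual over a Krylov space. It is usually restarted after every $m$ steps, and the restarted method, GMRES(m), need not converge. Strikwerda and Stodder [7, Theorem 3.1] showed that it converges from all initial vectors exactly when

$$\mathcal V_m=\{v:(v,A^jv)=0\ \text{ for }\ 1\le j\le m\}$$

contains only the zero vector; see also [2]. This set is the same for $A$ and $A^T$, so convergence for $A$ implies convergence for $A^T$ [7, Theorem 5.6].

A random initial vector requires less than this, since exceptional sets of measure zero do no harm. One might expect the weaker property to pass to the transpose as well, because $A$ and $A^T$ have the same eigenvalues, field of values and pseudospectra. In this paper we show that for every $m\ge2$, with matrices of order $m+1$, transposition can change the probability of convergence from one to zero. We also find the smallest restart length that is guaranteed to work for $A^T$ when $m\ge2$ works with probability one for $A$. It is exactly $2m$.

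Throughout, $A$ is real and nonsingular, vectors are real unless stated otherwise, and arithmetic is exact. We say that GMRES(m) *converges almost everywhere* if the residuals tend to zero for all initial residuals outside a set of Lebesgue measure zero. It *fails almost everywhere* if they tend to zero only on a set of measure zero.

Earlier theorems comparing $A$ and $A^T$ concern the worst case. Zavorin [10], for diagonalizable matrices, and Faber, Liesen, and Tichý [3], in general, proved that the worst residual reduction in one cycle is the same for both. Zavorin also gave numerical evidence that equal worst cases can go with different average behavior. Embree [1] showed by small examples how delicately the outcome of GMRES(m) can depend on the initial residual. Vecharynski and Langou [9] prescribed finitely many cycles of GMRES(m), and Matalon and Spillane [5] prescribed different convergence curves for left and right preconditioned full GMRES. These last two constructions control one right-hand side for finitely many steps. Ours control almost all right-hand sides for all time.

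Section 2 describes a cycle of GMRES(m) as a map. Section 3 proves that doubling suffices and gives a criterion for almost everywhere convergence. Section 4 shows that doubling is necessary, and section 5 constructs matrices whose transposes fail almost everywhere. Section 6 applies this to preconditioning.

## 2. Description of a GMRES(m) Cycle.

Let $A$ have order $N$, and let $\mathcal G_m$ be the space of real polynomials of degree at most $m$ that vanish at $0$. A cycle replaces the residual $v$ by its component $F(v)$ orthogonal to the columns of

$$W=W(v)=(Av,\dots,A^mv).$$

We write the successive residuals and steps as

$$r^{\ell+1}=F(r^\ell)=r^\ell-s^\ell,\qquad s^\ell=g_\ell(A)r^\ell,\qquad g_\ell\in\mathcal G_m .$$

Then $\|r^{\ell+1}\|^2=\|r^\ell\|^2-\|s^\ell\|^2$. Also $\|s^{\ell+1}\|^2=(r^{\ell+1},s^{\ell+1})$, and $r^{\ell+1}$ is orthogonal to $g_{\ell+1}(A)r^\ell$. Hence

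$$\|s^{\ell+1}\|^2=-\big(r^{\ell+1},\,g_{\ell+1}(A)g_\ell(A)r^\ell\big).\tag{2.1}$$

The fixed points of $F$ are the elements of $\mathcal V_m$. We call the nonzero ones *stalling vectors*. For a stalling vector, $v,Av,\dots,A^mv$ are linearly independent, since otherwise the nonsingularity of $A$ would put $v$ in the range of $W$.

Wherever $W$ has full rank, $F$ is the rational map

$$F(v)=v-W(W^TW)^{-1}q(v),\qquad q_i(v)=(v,A^iv).$$

Let $H$ be the symmetric $m\times m$ matrix with entries $H_{ij}=(v,A^{i+j}v)$. Then $q'(v)W=W^TW+H$. At a stalling vector $q(v)=0$, and so

$$F'(v)=I-W(W^TW)^{-1}q'(v),\qquad F'(v)W=-W(W^TW)^{-1}H.\tag{2.2}$$

Thus the eigenvalues of $F'(v)$ are those of $-(W^TW)^{-1}H$, together with $N-m$ ones.

We denote the spectral radius of $(W^TW)^{-1}H$ by $\mu(v)$. Since $H$ is symmetric,

$$|(v,g(A)h(A)v)|\le\mu(v)\,\|g(A)v\|\,\|h(A)v\|\qquad\text{for }g,h\in\mathcal G_m.\tag{2.3}$$

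Transposition preserves $H$ but not $W^TW$. A stalling vector can therefore repel for $A$ and attract for $A^T$.

## 3. Stalling and Almost Everywhere Convergence.

We first record what happens when the method fails.

**Lemma 3.1.** *If the residuals do not tend to zero, then all their limit points are stalling vectors of the same norm. If there are only finitely many limit points, then the residuals have a limit.*

*Proof.*

The norms $\|r^\ell\|$ decrease to a positive limit, and $\sum\|s^\ell\|^2<\infty$. For $1\le j\le m$ we have $(r^\ell,A^jr^\ell)=(s^\ell,A^jr^\ell)\to0$, which gives the first statement. A bounded sequence with finitely many limit points converges if its steps tend to zero. ∎

**Theorem 3.2.** *If GMRES(m) converges almost everywhere for $A$, then for every $k\ge2m$, GMRES(k) converges for $A^T$ from every initial vector.*

*Proof.*

By Lemma 3.1 it is enough to show that $\mathcal V_{2m}=\{0\}$. Suppose $v$ is a nonzero element of $\mathcal V_{2m}$. Then $H=0$ at $v$ and $W(v)$ has full rank. By continuity there is a ball about $v$, of radius $\rho<\|v\|$, in which

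$$|(u',h(A)g(A)u)|\le\tfrac12\|g(A)u\|\,\|h(A)u'\|$$

for all points $u,u'$ and all $g,h\in\mathcal G_m$.

Every $r^0$ close enough to $v$ satisfies $\|r^0-v\|+2\|s^0\|<\rho$. By (2.1) and induction, $\|s^\ell\|\le2^{-\ell}\|s^0\|$ and all residuals remain in the ball. So GMRES(m) fails for $A$ on an open set, contrary to assumption. ∎

Both of our constructions use the following criterion. Its proof is the standard stable manifold argument, which is used in the same way in [4] to show that gradient methods avoid saddle points.

**Lemma 3.3.** *GMRES(m) converges almost everywhere for $A$ if*

*(i) $\mathcal V_m\ne\mathcal V_{m+1}$,*

*(ii) $\mu(v)>1$ for every stalling vector $v$, and*

*(iii) every sequence of residuals has a limit.*

*Proof.*

At a vector in $\mathcal V_m\setminus\mathcal V_{m+1}$, the entries of $H$ vanish above the antidiagonal and are nonzero on it. By (2.2), $\det F'$ is not identically zero. Hence $F$ is a local diffeomorphism outside a proper algebraic set, and inverse images of null sets under $F$ are null.

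Let $v$ be a stalling vector and $L=F'(v)$. Write $\mathbb R^N=E_+\oplus E_-$, where the invariant subspace $E_+$ belongs to the eigenvalues of modulus greater than one and $E_-$ belongs to the others. By (ii), $E_+\neq\{0\}$. Choose norms on these subspaces and numbers $\alpha_+>\alpha_->1$ such that

$$|Lx|\ge\alpha_+|x|\ \text{ on }E_+,\qquad |Ly|\le\alpha_-|y|\ \text{ on }E_-,$$

and give $\mathbb R^N$ the maximum of the two norms.

On a small closed ball $B_v$ about $v$, the map $F-L$ has Lipschitz constant at most $(\alpha_+-\alpha_-)/2$. Suppose two points of $B_v$ differ by $x+y$ with $|y|\le|x|$. Then their images satisfy the same inequality, and $|x|$ is multiplied by at least $(\alpha_++\alpha_-)/2>1$. It follows that the closed set of points whose orbits remain in $B_v$ meets each translate of $E_+$ at most once. By Fubini's theorem this set is null.

The interiors of countably many balls $B_v$ cover the stalling vectors. By (iii) and Lemma 3.1, a sequence of residuals that does not tend to zero eventually remains in one of them. Its initial residual therefore lies in a countable union of null sets. ∎

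## 4. An Example in Which the Restart Length Must Double.

We modify the Jordan block of [7, Example 2] by making one superdiagonal entry large and the others small. Toh [8] used bidiagonal matrices with such unequal entries for a different purpose.

Let $m\ge2$, $n=2m-1$, and $N\ge2m$. In this section coordinates are numbered from $0$, and $e^0,\dots,e^{N-1}$ is the standard basis. We set

$$A=I-S=\begin{pmatrix}1&-\gamma&&&\\&1&-\varepsilon&&\\&&\ddots&\ddots&\\&&&1&-\varepsilon\\&&&&1\end{pmatrix}\oplus I_{N-2m},\qquad\gamma=\Gamma\varepsilon^{1-n},\tag{4.1}$$

where the first block has order $2m$.

**Theorem 4.1.** *Let $0<\beta<1$ and $\Gamma=192\sqrt n/\beta^2$. For all sufficiently small $\varepsilon>0$, the matrix (4.1) has the following properties.*

*(a) For $A^T$ and every $k<2m$, if the initial residual satisfies $|(r^0,e^0)|\ge\beta\|r^0\|$, then all residuals of GMRES(k) have norm at least $\beta\|r^0\|/2$.*

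*(b) For $A$ and every $k\ge m$, GMRES(k) converges almost everywhere.*

*Proof.*

We assume $\varepsilon\le1/2$ and begin with (a). Let $R=S^T$. The vectors $R^je^0$ for $0\le j\le n$ are orthogonal, and those with $j\geq1$ have norm at least $\Gamma$. The orthogonal complement of $e^0$ is invariant under $R$, and on it $R$ has norm at most one.

For $g\in\mathcal G_k$ put $|g|=\|g(A^T)e^0\|$ and write $g(A^T)=\sum_{j=0}^kf_jR^j$. Since $\sum f_j=g(0)=0$,

$$\sum_{j=0}^k|f_j|\le2\sum_{j=1}^k|f_j|\le\theta|g|,\qquad\theta=\frac{2\sqrt n}{\Gamma}=\frac{\beta^2}{96}.$$

Thus $g(A^T)$ has norm at most $\theta|g|$ on the complement of $e^0$. If $\|v\|\le1$ and $|v_0|\ge\beta/2$, it follows that

$$\frac\beta4|g|\le\|g(A^T)v\|\le2|g|,\qquad|(g(A^T)v)_0|=|f_0v_0|\le\theta|g|.\tag{4.2}$$

Splitting $g(A^T)v$ into its components along and orthogonal to $e^0$, we obtain

$$\|h(A^T)g(A^T)v\|\le3\theta|g||h|\qquad\text{for }h\in\mathcal G_k.$$

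Take $\|r^0\|=1$. As long as the zeroth coordinates of the residuals have modulus at least $\beta/2$, (2.1) and (4.2) give

$$\|s^{\ell+1}\|\le\frac{48\theta}{\beta^2}\|s^\ell\|=\frac12\|s^\ell\|,\qquad|(s^\ell)_0|\le\frac{4\theta}\beta\|s^\ell\|.$$

Since $\|s^0\|\le1$, the accumulated change in the zeroth coordinate is at most $8\theta/\beta=\beta/12$. By induction that coordinate always has modulus at least $\beta/2$. This proves (a).

For (b), if $k\ge2m$ the method terminates in one cycle. So let $m\le k\le n$. We verify the three conditions of Lemma 3.3 for restart length $k$.

*Condition (i).* The proof of (a) also applies to the leading block of $A$ of order $k+1$. By Lemma 3.1 this block has a stalling vector, and padding it with zeros gives a stalling vector for $A$. It lies in an invariant subspace of dimension $k+1$, so it is not in $\mathcal V_{k+1}$.

*Condition (ii).* Suppose $v$ is a unit stalling vector with $\mu(v)\le1$. The vectors $w^i=AS^iv$, for $0\le i<k$, are orthogonal to $v$. Let a hat denote deletion of the zeroth coordinate. We have $\hat v\ne0$ because $Ae^0=e^0$, and

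$$\|\hat w^i\|\le2\varepsilon^i\|\hat v\|,\qquad(\hat v,\hat w^0)\ge\tfrac12\|\hat v\|^2,\qquad v_0\,(w^i)_0=-(\hat v,\hat w^i).\tag{4.3}$$

Hence $v_0$ and $(w^0)_0$ are nonzero, and $c_i=(w^i)_0/(w^0)_0$ satisfies $|c_i|\le4\varepsilon^i$. The vector $w^i-c_iw^0$ has zeroth coordinate zero, so

$$\|w^i-c_iw^0\|\le10\varepsilon^i.$$

Put $\nu_j=(v,A^2S^jv)$. Then $\nu_0=0$, and (2.3) gives

$$|\nu_{i+j}-c_i\nu_j-c_j\nu_i|\le100\,\varepsilon^{i+j}\qquad\text{for }1\le i,j<k.\tag{4.4}$$

The $\nu_j$ are the second differences of $\sigma_j=(v,S^jv)$. Since $\sigma_0=\sigma_1=1$ and $S^{2k}=0$,

$$0=\sigma_{2k}=1+\sum_{j=1}^{2k-2}(2k-1-j)\nu_j.\tag{4.5}$$

If $k\ge3$, then $\nu_1=0$. Induction in (4.4) gives $\nu_j=O(\varepsilon^j)$ for $j\le2k-2$, with constants depending only on $k$. This contradicts (4.5) for small $\varepsilon$.

If $k=2$, then $m=2$, and (4.4) and (4.5) give $\nu_1=-\frac12+O(\varepsilon)$. Therefore

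$$\Gamma v_0v_3=\sigma_3=1+\nu_1=\tfrac12+O(\varepsilon).$$

For small $\varepsilon$ this gives $|v_0|\ge1/(3\Gamma)$, and then $\|w^0\|\le6\Gamma+2$ by (4.3). Applying (2.3) to $w^0$ and $w^1-c_1w^0$ yields $|\nu_1|\le10(6\Gamma+2)\varepsilon$, again a contradiction for small $\varepsilon$.

*Condition (iii).* Suppose the residuals do not tend to zero. They approach a compact set of stalling vectors, on which $W$ has full rank. So the coefficients of $g_\ell$ are $O(\|s^\ell\|)$. After discarding finitely many cycles, each $I-g_\ell(A)$ is a positive multiple of a matrix

$$I+b_1S+\dots+b_kS^k,\qquad b_j=O(\|s^\ell\|).$$

The logarithm of this matrix is a polynomial in $S$ whose coefficients beyond degree $k$ are $O(\|s^\ell\|^2)$, and these are summable in $\ell$.

Let $p$ be the largest integer with $S^pr^0\ne0$. We have $p\ge k$, since the method does not terminate. For $x\in\mathbb C^p$ define

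$$v(x)=\exp\Big(\sum_{j=1}^px_jS^j\Big)r^0=\sum_{i=0}^p\phi_i(x)S^ir^0,$$

where $\phi_i(x)$ is the coefficient of $z^i$ in $\exp(\sum x_jz^j)$. We have shown that $r^\ell$ is a positive multiple of $v(x^\ell)$, where for each $j>k$ the component $x^\ell_j$ has a limit $x_j^*$.

We claim that a sequence in $\mathbb C^p$ is bounded if its components with $j>k$ are bounded and, along it,

$$v(x)^TA^jv(x)=o(\|v(x)\|^2)\qquad\text{for }1\le j\le k.\tag{4.6}$$

Suppose not. Pass to a subsequence on which $\rho=\max_{j\le k}|x_j|^{1/j}\to\infty$ and $x_j/\rho^j\to\xi_j$. The last nonzero component of $\xi$ has some index $d\le k$. We have $\phi_i(x)=\rho^i(\phi_i(\xi)+o(1))$ and

$$i\,\phi_i(\xi)=\sum_{j=1}^dj\,\xi_j\,\phi_{i-j}(\xi),$$

where terms with negative index are zero. If $\phi_i(\xi)$ vanished for all $p-k<i\le p$, running this recurrence backward would give $\phi_0=0$, whereas $\phi_0=1$.

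The vectors $S^ir^0$, $0\le i\le p$, are independent. Hence a limit point $u$ of $v(x)/\|v(x)\|$ is a combination of those with $i>p-k$. It lies in the range of $S$ and satisfies $S^ku=0$, so its nonzero coordinates have indices below $k$. By (4.6), $u^TS^ju=u^Tu$ for $0\le j\le k$, and the case $j=k$ shows that all these numbers vanish. But if $u_a$ and $u_b$ are the first and last nonzero coordinates, then $u^TS^{b-a}u$ is a nonzero multiple of $u_au_b$. This contradiction proves the claim.

The claim shows that the sequence $x^\ell$ is bounded. It also shows that the complex algebraic set

$$\{x\in\mathbb C^p:\ x_j=x_j^*\text{ for }j>k,\quad v(x)^TA^jv(x)=0\text{ for }1\le j\le k\}$$

is bounded, and therefore finite. This set contains every limit point of $x^\ell$. So the residuals have finitely many limit points, and Lemma 3.1 gives (iii). ∎

By Theorem 3.2 and part (a), no restart length below $m$ converges almost everywhere for $A$. The least restart length that does so is thus exactly $m$ for $A$ and exactly $2m$ for $A^T$. As $\beta\to0$, the fraction of initial directions covered by (a) tends to one.

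## 5. Failure Almost Everywhere.

We now make the probability of failure equal to one. In this section $N=m+1\ge3$, and coordinates are numbered from $1$.

**Theorem 5.1.** *Let $m\ge2$, and let $\lambda_1,\dots,\lambda_{m+1}$ be distinct nonzero real numbers. There is a real matrix $A$ of order $m+1$ with these eigenvalues such that GMRES(m) converges almost everywhere for $A$ and fails almost everywhere for $A^T$. The same convergence and failure hold for all real matrices sufficiently close to $A$.*

We first derive a formula for the cycle. Let $\Lambda=\operatorname{diag}(\lambda_i)$ and $A=X^{-1}\Lambda X$. The Lagrange weights $a_i=\prod_{l\ne i}\lambda_l/(\lambda_l-\lambda_i)$ are nonzero and satisfy

$$\sum_ia_i\,p(\lambda_i)=p(0)\qquad\text{for }\deg p\le m.$$

In particular $\sum a_i=1$ and $\sum a_i\lambda_i^2=0$. So both signs occur, and the sum $a_+$ of the positive weights exceeds one.

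If $Xv$ has no zero component, define

$$G(v)=X^T\Big(\frac{a_i}{(Xv)_i}\Big)_{i=1}^N.$$

Then $(G(v),p(A)v)=p(0)$ for $\deg p\le m$. The range of $W(v)$ is a hyperplane, so

$$F(v)=\frac{G(v)}{\|G(v)\|^2},\qquad G'(v)=-X^T\operatorname{diag}\Big(\frac{a_i}{(Xv)_i^2}\Big)X.\tag{5.1}$$

On the unit sphere $\|G(v)\|\ge1$, and the normalized cycle is $v'=f(v)=G(v)/\|G(v)\|$. It satisfies

$$(Xv)_i\,(X^{-T}v')_i=a_i\,(v,v')\qquad\text{for }1\le i\le N.\tag{5.2}$$

Transposition replaces $X$ by $X^{-T}$. Thus $f$ is a diffeomorphism between two open subsets of full measure in the sphere, and its inverse is the normalized cycle for $A^T$. This fact is the cross equality of [10] and [3] at step $N-1$. For $v'=v$, equation (5.2) is the stagnation system of [11].

Since $G'(v)v=-G(v)$, we have $|\det G'(v)|=\|G(v)\|^NJ(v)$, where $J$ is the absolute Jacobian of $f$ on the sphere. Hence

$$J(v)=\frac{(\det X)^2\prod_i|a_i|}{\|G(v)\|^N\prod_i(Xv)_i^2}.\tag{5.3}$$

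We now choose $X$. Fix $\eta>0$ with $(1-2\eta)a_+>1$. Let $\Pi_\pm$ be the orthogonal projections of $\mathbb R^2$ onto the lines through $(1,\pm1)^T$. Choose distinct nodes $t_i$, each with the sign of $a_i$, so close to $\pm1$ that $c^i=(1,t_i)^T$ satisfies

$$\Big\|\frac{c^i(c^i)^T}{\|c^i\|^2}-\Pi_{\operatorname{sign}a_i}\Big\|<\eta.\tag{5.4}$$

Set $X=YD$, where $Y_{ij}=t_i^{j-1}$ and $D=\operatorname{diag}(d_j)$, with

$$d_1=1,\qquad d_j=\delta^{j-2}\ \text{ for }2\le j<N,\qquad d_N=\delta^{N^2}.$$

Here $\delta>0$ will be small. We identify $y\in\mathbb R^N$ with the polynomial $y(t)=\sum y_jt^{j-1}$, so that $(Yy)_i=y(t_i)$.

The *level* of a unit vector $v$ is $\max(2,j)$, where $j$ is the first index at which $|v_j|$ is largest.

**Lemma 5.2.** *For sufficiently small $\delta$, the level of $f(v)$ never exceeds that of $v$. If the two levels are equal and less than $N$, then $J(v)\le1/2$.*

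*Proof.*

Consider any sequence $\delta\to0$ with pairs $v$ and $v'=f(v)$ of fixed levels $j$ and $k$, where $k\ge j$. It is enough to show, along a subsequence, that $k=j$, and that $J(v)\to0$ if $j<N$. We may assume that

$$y=\frac{Dv}{\|Dv\|}\to\bar y,\qquad u=\frac{D^{-1}v'}{\|D^{-1}v'\|}\to\bar u.$$

Since $\|Dv\|\ge d_j/\sqrt N$, we have $\bar y_i=0$ for $i>j$. So the polynomial $\bar y$ vanishes at no more than $j-1$ nodes.

Suppose $k\ge3$. Since $\|D^{-1}v'\|\ge1/(d_k\sqrt N)$, we have $\bar u_i=0$ for $i<k$. The nonzero vector $\bar z=Y^{-T}\bar u$ therefore satisfies $\sum_i\bar z_it_i^s=0$ for $0\le s\le k-2$. By the nonsingularity of Vandermonde matrices, it has at least $k$ nonzero components. From (5.2),

$$\bar y(t_i)\,\bar z_i=a_i\,(\bar y,\bar u).$$

As $k\ge j$, at least one of the left sides is nonzero. Hence $(\bar y,\bar u)\ne0$, and it follows that

$$k=j,\qquad\bar y_j\ne0,\qquad\bar y(t_i)\ne0\ \text{ for all }i.\tag{5.5}$$

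All $|(Xv)_i|$ are now bounded below by a constant multiple of $d_j$. By (5.3), $J(v)=O\big((\det D)^2/d_j^{2N}\big)$, which tends to zero when $j<N$.

The remaining case is $j=k=2$. Here at most one component $(Xv)_i$ tends to zero, and the others stay away from zero. If one does tend to zero, the first component of $G(v)$ shows that $\|G(v)\|\,|(Xv)_i|$ stays away from zero. In either event the denominator in (5.3) is bounded below, and $J(v)\to0$. ∎

*Proof of Theorem 5.1.*

We first treat $A^T$. For almost every unit vector the whole orbit under $f^{-1}$ is defined. By Lemma 5.2 its level never decreases, so it is eventually constant.

For $j<N$, let $K_j$ be the set of vectors whose whole orbit has level $j$. The map $f^{-1}$ is injective, sends $K_j$ into itself, and has Jacobian at least $2$ there. Since the sphere has finite measure, $K_j$ is null. Hence almost every orbit reaches level $N$.

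Represent the line through a residual $r$ by the vector $\xi\in\mathbb R^{N-1}$ for which $D^{-1}r$ is a multiple of $(\xi,1)$. At level $N$ we have $|\xi_i|\le\delta$. In these coordinates a cycle for $A^T$ is

$$\xi_i\longmapsto\Big(\frac{d_N}{d_i}\Big)^2\frac{\psi_i(\xi,1)}{\psi_N(\xi,1)},\qquad\psi(u)=Y^{-1}\Big(\frac{a_l}{(Y^{-T}u)_l}\Big)_{l=1}^N.\tag{5.6}$$

The function $\psi$ does not depend on $\delta$. At $u=(0,\dots,0,1)$, the vector $Y^{-T}u$ has no zero component, by the Vandermonde argument above, and $\psi_N(u)=(\psi(u),u)=1$. So for small $\delta$, (5.6) is a contraction of a fixed ball about $0$ into itself.

The lines through the residuals therefore converge geometrically. The acute angles $\vartheta_\ell$ between successive residuals are summable, and

$$\|r^\ell\|=\|r^0\|\prod_{i<\ell}\cos\vartheta_i$$

has a positive limit. Thus GMRES(m) fails almost everywhere for $A^T$.

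We now verify the conditions of Lemma 3.3 for $A$.

*Condition (i).* The failure just proved gives $\mathcal V_m\ne\{0\}$, while $\mathcal V_{m+1}=\{0\}$ because $N=m+1$.

*Condition (iii).* By (5.2), a unit stalling vector gives a solution $x=Xv$ of

$$x_i(Mx)_i=a_i\quad\text{for }1\le i\le N,\qquad M=(XX^T)^{-1}.$$

If the complex solutions were unbounded, normalizing them would produce $x\ne0$ with $x_i(Mx)_i=0$ for all $i$. The principal submatrix of $M$ on the support of $x$ would then be singular, which is impossible because $M$ is positive definite. The solutions form a bounded complex algebraic set, so there are finitely many. Lemma 3.1 gives (iii).

*Condition (ii).* At a unit stalling vector, $G(v)=v$ and $F'(v)=(I-2vv^T)G'(v)$. The matrix $G'(v)$ is symmetric and has $v$ as an eigenvector, so $F'(v)$ has spectral radius $\|G'(v)\|$. By (2.2) it is enough to show that $\|G'(v)\|>1$.

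Suppose instead that, along a sequence $\delta\to0$, there are unit stalling vectors of a fixed level $j$ with $\|G'(v)\|\le1$.

We first dispose of $j=2$. By (5.1), the leading $2\times2$ block of $-G'(v)$ is $P_+-P_-$, where

$$P_\pm=\sum_{\pm a_i>0}\frac{|a_i|}{(Xv)_i^2}\,c^i(c^i)^T.$$

Let $\tau_\pm$ be the traces of $P_\pm$. Since $|(Xv)_i|\le\|c^i\|+o(1)$, we have $\tau_+\ge a_+-o(1)$. The projections $\Pi_\pm$ have orthogonal ranges, so (5.4) gives

$$\|P_+-P_-\|\ge\max(\tau_+,\tau_-)-\eta(\tau_++\tau_-)\ge(1-2\eta)\tau_+>1$$

for small $\delta$. This is a contradiction.

Now let $j\ge3$. Take $y\to\bar y$ as in Lemma 5.2, so that (5.5) holds. Then $\|Dv\|=O(d_j)$, and

$$-G'(v)_{pq}=\frac{d_pd_q}{\|Dv\|^2}\sum_i\frac{a_it_i^{p+q-2}}{y(t_i)^2}.$$

For $p<j$ and $q\le j$, the factor before the sum tends to infinity. Consequently

$$\sum_i\frac{a_it_i^s}{\bar y(t_i)^2}=0\qquad\text{for }0\le s\le2j-3.\tag{5.7}$$

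With $\omega(t)=\prod_i(t-t_i)$, define the nonzero polynomials

$$Q(t)=\omega(t)\sum_i\frac{a_i}{t-t_i},\qquad P(t)=\omega(t)\sum_i\frac{a_i}{\bar y(t_i)^2(t-t_i)}.$$

Expanding at infinity and using (5.7) gives $\deg P\le N-2j+1$. Thus $Q$ and $\bar y^2P$ have degree at most $N-1$. They agree at the $N$ nodes, so $Q=\bar y^2P$.

All nodes with negative weights lie to the left of those with positive weights. So $N-2$ of the gaps between consecutive nodes have weights of equal sign at their ends, and in each of these gaps $Q$ changes sign. Then $P$ has at least $N-2$ zeros, although its degree is at most $N-5$. This contradiction proves (ii), and so GMRES(m) converges almost everywhere for $A$.

Finally, allow $Y$ and the $\lambda_i$ to be perturbed by at most $\delta$, with the weights $a_i$ changing accordingly. All limits taken above are unchanged, and (5.4) and the contraction property of (5.6) persist. So for small $\delta$ both conclusions hold for all such perturbations. Since the eigenvalues are simple, for fixed $\delta$ the perturbed matrices $(YD)^{-1}\Lambda(YD)$ contain a neighborhood of $A$. ∎

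## 6. Transposition and Preconditioning.

Strikwerda and Stodder [7, section 7] compare left and right preconditioning through their sets of stalling vectors. If the system matrix $K$ and the preconditioner $B$ are symmetric, then $B^{-1}K=(KB^{-1})^T$. The two sets then coincide, and by [3] so do the worst residual reductions in one cycle. The choice of side can nevertheless decide the outcome.

**Theorem 6.1.** *For every $m\ge2$ and $\varepsilon>0$ there are symmetric positive definite matrices $K$ and $B$ of order $m+1$, with the eigenvalues of $B^{-1}K$ in $[1,1+\varepsilon]$, such that, in the Euclidean inner product, right preconditioned GMRES(m) converges almost everywhere and left preconditioned GMRES(m) fails almost everywhere. There is another such pair with left and right exchanged.*

*Proof.*

Take $A=X^{-1}\Lambda X$ from Theorem 5.1, with eigenvalues in $[1,1+\varepsilon]$, and set

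$$K=X^{-1}\Lambda X^{-T},\qquad B=X^{-1}X^{-T}.$$

Both matrices are symmetric positive definite, $KB^{-1}=A$, and $B^{-1}K=A^T$. Multiplying initial residuals by $B^{-1}$ preserves null sets. For the second pair, replace $X$ by $X^{-T}$. ∎

## 7. Conclusions.

Convergence of GMRES(m) from every initial vector passes to the transpose, but for $m\ge2$ convergence from almost every initial vector does not. For an open set of matrices of order $m+1$, the probability of convergence changes from one to zero. Restart length $2m$ always suffices for the transpose, and in every order $N\ge2m$ it can be necessary.

The examples use strongly unequal scalings, and we have not determined how well conditioned such matrices can be. Failure with probability exactly one is proved only in order $m+1$. We make no claim that doubling is necessary when $m=1$.
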